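# Sharp Normal Approximation for Randomized-Histogram Kernels under Arbitrary Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Ruhi (2018) proved consistency and asymptotic normality of the kernel based random forest (KeRF) grown from $m$ independent splits of the line, assuming that the splits and the covariate have densities. We remove both densities and allow random splits of any space. We assume that the noise has conditional variance bounded below and conditional third absolute moment bounded above, and we average errors over the query point.

The worst variance over all covariate distributions has order $\min(1,\mathrm{Cap}_m/n)$, where $\mathrm{Cap}_m$ is the capacity of the connection function. The worst Kolmogorov distance from the conditionally centred and standardized estimate to the normal law has order $\min(1,\mathrm{Cap}_{2m}/n)^{1/2}$.

We then choose $m$ from the data and attach signs to the weights. Let the regression function have known Hölder smoothness $\alpha>0$ on a space whose balls have $d$-dimensional covering numbers. For $0<\delta\le1$ put $\ell_n=(n^{\alpha}\delta^{d})^{-1/(2\alpha+d)}$. Uniformly over covariate distributions, the expected standard error is $O(\ell_n)$, and the studentized estimate, centred at the true value, is within $O(\delta+\ell_n)$ of normal. On cubes and spheres this trade-off is rate optimal among all estimators whenever $\delta\ge\ell_n$.

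*Keywords:* Random Forest, Kernel Methods, Berry–Esseen Bound, Capacity.

# 1 Introduction

A random forest predicts by pooling many randomized partitions of the covariate space. When the partitions are independent of the data, the probability that two points share a cell acts as a kernel. Breiman (2000) noticed this link, and Scornet (2016) used it to define KeRF estimates. Ruhi (2018) computed the kernel for $m$ independent splits of the line, a scheme whose uniform version was studied by Genuer (2012), and derived the limit law of the estimate.

This paper asks when such a normal approximation holds if nothing is known about the distribution of the covariate, which we call the *design*.

## 1.1 Framework

### 1.1.1 Notations and definitions

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\mathbb R$, where $\mathcal X$ is a measurable space with measurable points. Write $\mu$ for the design, $r(x)=\mathbb E[Y\mid X=x]$, $\epsilon=Y-r(X)$ and $\sigma^2(x)=\mathbb E[\epsilon^2\mid X=x]$.

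Our estimates have the form $r_n(x)=\sum_iW_iY_i$. The weights sum to one and depend only on $x$ and the covariates. Put

$$s^2=\sum_iW_i^2,\qquad v^2=\sum_iW_i^2\sigma^2(X_i),\qquad b=\sum_iW_ir(X_i)-r(x).$$

Unless $x$ is specified, these quantities are evaluated at the query point $X$. The distance of a statistic $T$ from normality is

$$\Delta(T)=\mathbb E\sup_t\big|\mathbb P(T\le t\mid X)-\Phi(t)\big|.$$

Conditioning also on $X_1,\dots,X_n$ can only increase this quantity.

**Assumptions (A1):**

- $\sigma^2(X)\ge1$ almost surely. Any positive lower bound reduces to this by rescaling $Y$.
- $\mathbb E[|\epsilon|^3\mid X]\le\gamma$ almost surely, for a fixed $\gamma\ge3$.

Under (A1) we have $s^2\le v^2\le\gamma^{2/3}s^2$.

We use three known inequalities for independent centred variables $\xi_i$. Let $\Gamma=\sum\mathbb E|\xi_i|^3/(\sum\mathbb E\xi_i^2)^{3/2}$.

1. The Kolmogorov distance from $\sum\xi_i/(\sum\mathbb E\xi_i^2)^{1/2}$ to $\mathcal N(0,1)$ is at most $0.56\,\Gamma$ (Shevtsova, 2010).
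2. The same distance for $\sum\xi_i/(\sum\xi_i^2)^{1/2}$ is at most an absolute constant times $\Gamma$ (Bentkus, Bloznelis, & Götze, 1996; Shao, 2005).
3. $\mathbb E|\sum\xi_i|^{3/2}\le2\sum\mathbb E|\xi_i|^{3/2}$ (von Bahr & Esseen, 1965).

### 1.1.2 Kernel for a general splitting distribution

A *split* is a random finite measurable partition of $\mathcal X$. We assume that the event that it separates $x$ and $z$ is jointly measurable in $x$, $z$ and the randomness. The probability $\rho(x,z)$ of this event is a pseudometric bounded by one. A tree is the common refinement of $m$ independent splits, so its connection function is

$$K_m(x,z)=(1-\rho(x,z))^m.$$

There are three main examples.

- **Line.** Split into $\{z<U\}$ and $\{z\ge U\}$, where $U$ has any distribution function $G$. Then $\rho(x,z)=|G(x)-G(z)|$.
- **Cube $[0,1]^d$.** Cut each coordinate at an independent uniform point. Then $K_m(x,z)=\prod_j(1-|x_j-z_j|)^m$.
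- **Sphere $\mathbb S^d$.** Cut along a uniform hyperplane through the origin. Then $\pi\rho(x,z)$ is the angle between $x$ and $z$.

The first two kernels are those of Ruhi (2018). Write

$$\rho_i=\rho(x,X_i),\qquad S_m=\sum_{i=1}^nK_m(x,X_i),\qquad D_m=1+S_m.$$

The infinite KeRF has weights $W_i=K_m(x,X_i)/S_m$. If $S_m=0$, we take $W_i=1/n$.

## 1.2 Earlier results and their limitations

Theorems 3.2 and 3.3 of Ruhi (2018) concern the line. They assume that $G$ has a density, that the design density and $r$ are twice differentiable, and that $m\to\infty$ with $m/n\to0$. They give consistency of $r_n(x)$ and joint asymptotic normality of its numerator and denominator. The thesis leaves open a data-based choice of $m$, directional data, and distributions $G$ that are not absolutely continuous.

Distribution-free consistency of kernel regression is classical (Greblicki, Krzyżak, & Pawlak, 1984), as are variance bounds by covering numbers (Györfi, Kohler, Krzyżak, & Walk, 2002). Clemens-Sewall and O'Reilly (2026) bound the risk of finite KeRF estimates for general partitions and smoothness at most one. For normal approximation, the closest results we know are the following.

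- Schafgans and Zinde-Walsh (2026) allow singular designs and dependent data. Their limit theorem concerns a fixed design, a compactly supported kernel and smoothness at most one. It needs either a kernel bounded below on its support or a doubling design.
- Cattaneo, Klusowski and Underwood (2025) prove Berry–Esseen bounds at interior points for debiased Mondrian forests with finitely many trees. They need a positive Hölder design density and a Hölder variance function. The smoothness of $r$ that they can exploit is at most one more than that of the density.

## 1.3 Outline

Section 2 treats the ordinary KeRF. Under (A1), Theorem 2.1 determines its worst variance and worst distance from normality, with constants that do not depend on the space. Theorem 2.2 makes the resulting necessary and sufficient conditions explicit. Theorem 2.3 extends Ruhi's two theorems, at almost every point, to every $G$ and every law with $\mathbb EY^2<\infty$.

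Section 3 centres the estimate at $r(x)$ and estimates its standard error. Under (A1) and a covering condition, Theorem 3.2 gives a Berry–Esseen bound for any known smoothness, uniformly over designs and with no continuity of $\sigma^2$. Corollary 3.3 gives the same bound at every point of the cube when the design density is bounded above and below. Theorem 3.4 is a lower bound for all estimators.

# 2 KeRF with a fixed number of splits

For finite measures put $\langle\nu,\nu'\rangle_m=\iint K_m\,d\nu\,d\nu'$. The *capacity* of the forest is

$$\mathrm{Cap}_m=\sup\big\{1/\langle\nu,\nu\rangle_m:\ \nu\text{ a probability measure on }\mathcal X\big\}\in[1,\infty].$$

This is the maximum diversity of Leinster and Meckes (2016) for the similarity $K_m$.

## 2.1 Consistency and asymptotic normality of $r_n(x)$

**Theorem 2.1.** *Consider any splitting distribution and any $m,n\ge1$. Let $T=(r_n(X)-r(X)-b)/v$. With suprema over all laws satisfying (A1),*

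$$\frac1{18}\min\Big(1,\frac{\mathrm{Cap}_m}{n}\Big)\le\sup\mathbb Es^2\le2\min\Big(1,\frac{\mathrm{Cap}_m}{n}\Big),\tag{2.1}$$

$$\frac1{4000}\min\Big(1,\frac{\mathrm{Cap}_{2m}}{n}\Big)^{1/2}\le\sup\Delta(T)\le\gamma\min\Big(1,\frac{\mathrm{Cap}_{2m}}{n}\Big)^{1/2}.\tag{2.2}$$

*If $|r(x)-r(z)|\le L\rho(x,z)$ for all $x,z$, then also*

$$\mathbb Eb^2\le L^2\Big(\frac{2\,\mathrm{Cap}_m}{n}+\frac{\log^2(e+2\,\mathrm{Cap}_m)}{m^2}\Big).\tag{2.3}$$

*Proof.* **Step 1: upper bounds.** Put $X_0=X$ and $w_i=1/\sum_{j=0}^nK_m(X_i,X_j)$. By symmetry of the kernel,

$$\sum_{i,j}K_m(X_i,X_j)w_iw_j\le\sum_{i,j}K_m(X_i,X_j)\frac{w_i^2+w_j^2}{2}=\sum_iw_i.$$

Testing the capacity with masses proportional to $w_i$ at the points $X_i$ gives $\sum_iw_i\le\mathrm{Cap}_m$. This inequality is also a case of the theorem of Leinster and Meckes. The $w_i$ are exchangeable and $w_0=1/D_m$, so

$$\mathbb E[1/D_m]\le\mathrm{Cap}_m/(n+1).\tag{2.4}$$

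Since $s^2\le\min(1,1/S_m)\le2/D_m$, the upper bound in (2.1) follows.

Let $a_i=W_i/s$ and $\Lambda=\sum a_i^3$. Because $K_m^2=K_{2m}$,

$$\Lambda\le\max_ia_i\le\min(1,S_{2m}^{-1/2})\le(2/D_{2m})^{1/2}.$$

The Berry–Esseen inequality, applied given the covariates, yields $\Delta(T)\le0.56\,\gamma\,\mathbb E\Lambda$. Jensen's inequality and (2.4) now give the upper bound in (2.2).

When $S_m\ge1$, Jensen's inequality also gives

$$m\sum_iW_i\rho_i\le\sum_{W_i>0}W_i\log\frac1{K_m(x,X_i)}\le\log\frac n{S_m}\le\log\Big(e+\frac{2n}{D_m}\Big).$$

The event $S_m<1$ has probability at most $2\mathbb E[1/D_m]$, and $|b|\le L$ always. As $\log^2$ is concave on $[e,\infty)$, (2.3) follows from (2.4).

**Step 2: a difficult design.** Let $k\in\{m,2m\}$ and $N=\lfloor\min(n,\mathrm{Cap}_k)\rfloor$, so that $N\ge\frac12\min(n,\mathrm{Cap}_k)$. There are points $z_1,\dots,z_N$, possibly repeated, with

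$$\sum_{i,j}K_k(z_i,z_j)\le2N.$$

This is clear for $N=1$. Otherwise draw the points independently from a probability measure $\nu$ with $\langle\nu,\nu\rangle_k\le1/(N-1)$. The sum then has expectation at most $2N$.

Let $X_i=z_{I_i}$, where $I_0,\dots,I_n$ are independent uniform labels. The event $I_1=I_0$ has probability $1/N$, and on it $K_m(X,X_1)=1$. Moreover,

$$\mathbb E[S_k\mid I_1=I_0]\le1+2(n-1)/N\le3n/N.$$

We use symmetry and Jensen's inequality, first with $k=m$ and then with $k=2m$:

$$\mathbb Es^2\ge\frac nN\Big(\frac{3n}N\Big)^{-2}=\frac N{9n},\qquad
\mathbb E\Lambda\ge\frac nN\Big(\frac{3n}N\Big)^{-3/2}=\Big(\frac N{27n}\Big)^{1/2}.\tag{2.5}$$

The first inequality completes (2.1).

**Step 3: a difficult noise.** Take $r=0$ and let $\epsilon+1$ be standard exponential, independent of $X$. This law satisfies (A1), and $\epsilon$ has characteristic function $e^{-iu}/(1-iu)$. Given the covariates, for $0\le\tau\le1$,

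$$-\mathbb E\sin(\tau T)=\prod_i(1+\tau^2a_i^2)^{-1/2}\,\sin\Big(\sum_i(\tau a_i-\arctan\tau a_i)\Big).$$

The product is at least $e^{-1/2}$. Since $u^3/6\le u-\arctan u\le u^3/3$ on $[0,1]$, the argument of the sine lies in $[\tau^3\Lambda/6,\,1/3]$. The right side is therefore at least $\tau^3\Lambda/12$.

Let $\psi(t)=\int_0^1(1-\tau)\tau^{-1}\sin(\tau t)\,d\tau$. Integrating the last bound gives $-\mathbb E\psi(T)\ge\mathbb E\Lambda/144$. The function $\psi$ is odd, and $\psi'(t)=(1-\cos t)/t^2$ has integral $\pi$. Integration by parts thus gives $|\mathbb E\psi(T)|\le\pi\Delta(T)$. With (2.5) and $144\pi\sqrt{54}<4000$, this completes (2.2). $\square$

Let $m$, and possibly the space and the splits, depend on $n$. The theorem has two consequences.

- $T$ is asymptotically normal uniformly over (A1) **if and only if** $\mathrm{Cap}_{2m}=o(n)$.
- Suppose that $\log(e+\mathrm{Cap}_m)=o(m)$. Then the mean squared error $\mathbb E[v^2+b^2]$ vanishes uniformly over (A1) and $L$-Lipschitz $r$ **if and only if** $\mathrm{Cap}_m=o(n)$.

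## 2.2 Expression for the capacity

**Theorem 2.2.**

*(a) On the line, let $p_1,p_2,\dots$ be the masses of the atoms of $G$ and let $p_0=1-\sum_{j\ge1}p_j$. Then*

$$\frac{H_m}3\le\mathrm{Cap}_m\le H_m,\qquad H_m=1+mp_0+\sum_{j\ge1}\big(1-(1-p_j)^m\big).$$

*(b) On the cube,*

$$\Big|\log\mathrm{Cap}_m-d\log\frac{m+3}2\Big|\le\frac d{(m+2)(m+3)}.$$

*(c) On the sphere,*

$$\mathrm{Cap}_m=\int_0^\pi\sin^{d-1}\theta\,d\theta\Big/\int_0^\pi(1-\theta/\pi)^m\sin^{d-1}\theta\,d\theta.$$

*Proof.* We have $\langle\nu,\nu'\rangle_m=\mathbb E\sum_A\nu(A)\nu'(A)$, where the sum runs over the cells of a tree. Hence the Cauchy–Schwarz inequality holds for this form. Call $\int K_m(x,z)\,\nu(dz)$ the potential of $\nu$ at $x$.

(a) The expected number of cells is $H_m$. For a probability measure $\nu$, it follows that $\langle\nu,\nu\rangle_m\ge\mathbb E[1/\#\text{cells}]\ge1/H_m$.

For the lower bound, let $\nu$ be $m$ times the continuous part of $G$, together with mass $1-(1-p_j)^m$ at the $j$-th atom. Its total mass is $H_m-1$, and $\nu\le mG$ as measures. Substitute $z=G^{-1}(u)$ in the potential. Since $G(z)\ge u$, the points $z>x$ contribute at most

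$$\int_{G(x)}^1m(1-u+G(x))^m\,du\le1.$$

For $z\le x$ put $y=1-G(x)+G(z)$. An atom at $z$ has mass $p\le y$ and contributes

$$y^m-(y-yp)^m\le y^m-(y-p)^m=\int_{G(z)-p}^{G(z)}m(1-G(x)+u)^{m-1}du.$$

Outside these intervals of $u$ we have $G(z)=u$, and the same integrand bounds the contribution of the continuous part. So the points $z\le x$ also contribute at most one. The potential is at most two, whence $\mathrm{Cap}_m\ge\max(1,(H_m-1)/2)\ge H_m/3$.

(b) Let $\nu_1$ be $(m+1)/2$ times Lebesgue measure on $[0,1]$, together with mass $1/2$ at each endpoint. Its mass is $(m+3)/2$. Direct integration shows that its potential is $1+\frac12[x(1-x)^m+x^m(1-x)]\ge1$ and that

$$\langle\nu_1,\nu_1\rangle_m=\frac{m+3}2\Big(1+\frac1{(m+2)(m+3)}\Big).$$

For $\nu=\nu_1^{\otimes d}$ and every probability measure $\mu$, we get $1\le\langle\mu,\nu\rangle_m^2\le\langle\mu,\mu\rangle_m\langle\nu,\nu\rangle_m$. Thus

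$$\nu(\mathcal X)^2/\langle\nu,\nu\rangle_m\le\mathrm{Cap}_m\le\langle\nu,\nu\rangle_m,$$

which gives the claim.

(c) The uniform distribution has constant potential. By Cauchy–Schwarz, it minimizes $\langle\mu,\mu\rangle_m$. $\square$

On the line $H_m\le H_{2m}\le2H_m$, so the two thresholds coincide. If $G$ has a continuous part, Ruhi's condition $m/n\to0$ is necessary for the uniform statements. If $G$ is purely atomic with $p_j\asymp j^{-\theta}$ and $\theta>1$, the exact condition is $m=o(n^\theta)$.

In growing dimension the thresholds separate. Take the cube with $m=d^2$ and $d\to\infty$. In the range

$$\Big(\frac{m+3}2\Big)^d\ll n\ll\Big(m+\frac32\Big)^d,$$

the KeRF is uniformly consistent but not uniformly asymptotically normal.

## 2.3 Pointwise behavior for arbitrary $G$

We return to the line and drop (A1). Put $Z=G(X)$ and

$$r_G(x)=\mathbb E[Y\mid Z=G(x)],\qquad\zeta_G(x)=\mathbb E[Y^2\mid Z=G(x)],$$

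$$p(x)=\mathbb P(Z=G(x)),\qquad\kappa_m(x)=\mathbb EK_m(x,X).$$

**Theorem 2.3.** *Let $G$ be arbitrary and $\mathbb EY^2<\infty$. Suppose that $m\to\infty$ and $m/n\to0$. Then, for $\mu$-almost every $x$, $r_n(x)\to r_G(x)$ in probability, and the vectors $V_i=K_m(x,X_i)(Y_i,1)^\top$ satisfy*

$$\frac{\sum_{i=1}^n(V_i-\mathbb EV_i)}{\sqrt{n\kappa_{2m}}}\xrightarrow{d}\mathcal N_2\left(0,\begin{pmatrix}\zeta_G-p\,r_G^2&(1-p)r_G\\(1-p)r_G&1-p\end{pmatrix}\right).$$

*Proof.* We start with the differentiation argument of Greblicki et al. (1984). Let $E_t=\{|Z-G(x)|\le t\}$. By differentiation of measures (Mattila, 1995, Chapter 2), for $\mu$-almost every $x$,

$$\liminf_{t\to0}\mathbb P(E_t)/t>0,\qquad\lim_{t\to0}\mathbb E[F\mid E_t]=\mathbb E[F\mid Z=G(x)].$$

Here $F$ ranges over $Y$, $Y^2$ and $F_j=(1+Y^2)\mathbb 1_{|Y|>j}$, $j\in\mathbb N$. We may also assume that $\mathbb E[F_j\mid Z=G(x)]\to0$ as $j\to\infty$. Fix such an $x$. Then $n\kappa_{2m}\ge\frac n2\mathbb P(E_{1/(4m)})\to\infty$.

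Write $K_m(x,X)=\int_0^1\mathbb 1_{E_t}\,m(1-t)^{m-1}dt$. For fixed $\eta\in(0,1)$, the range $t>\eta$ contributes at most $(1-\eta)^m$. This is $o(\kappa_m)$, because $\kappa_m\ge(1-\eta/2)^m\mathbb P(E_{\eta/2})$. Hence

$$\mathbb E[K_m(x,X)F]/\kappa_m\to\mathbb E[F\mid Z=G(x)].\tag{2.6}$$

Next, $\kappa_m^2/\kappa_{2m}\to p$. If $p>0$, this holds because $\kappa_m\to p$. If $p=0$, it follows from $\kappa_m\le(\mathbb P(E_\eta)\kappa_{2m})^{1/2}+(1-\eta)^m$ by letting $m\to\infty$ and then $\eta\to0$. Together with (2.6) for $m$ and $2m$, this gives the stated limit of the covariance matrix.

For any $\eta>0$, any $j$ and all large $n$,

$$\mathbb E\big[|V_1|^2;\,|V_1|>\eta\sqrt{n\kappa_{2m}}\,\big]\le\mathbb E[K_{2m}(x,X)F_j].$$

Divide by $\kappa_{2m}$, apply (2.6) and let $j\to\infty$. Since $\mathbb EV_1$ is bounded, Lindeberg's condition holds for the centred vectors too. This proves the limit law. Consistency follows from (2.6) and $\sqrt{n\kappa_{2m}}=o(n\kappa_m)$. $\square$

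The limit $r_G$ equals $r$ for every law of $(X,Y)$ exactly when $G$ is strictly increasing. Absolute continuity of $G$ is therefore not needed. With continuous positive densities $f$ and $g$ for the design and the splits, $p=0$ and $m\kappa_{2m}\to f/g$, which gives Ruhi's covariance matrix.

# 3 KeRF with a data-based number of splits

A confidence interval needs a normal approximation centred at $r(x)$. We first show that a deterministic $m$ is inadequate for this purpose, and then modify the estimate.

## 3.1 The effect of the bias

**Theorem 3.1.** *On the cube, the ordinary KeRF with deterministic $m$ satisfies*

$$\sup\Delta\Big(\frac{r_n(X)-r(X)}v\Big)\ge c\min\Big(1,\sqrt{\frac{m^d}n}+\frac{\sqrt n}m\Big).$$

*Here $c>0$ is absolute, and the supremum is over laws satisfying (A1) with $r=0$ or $r(x)=x_1$.*

*Proof.* Theorem 2.2 gives $\mathrm{Cap}_{2m}\ge m^d$. The first term therefore comes from the proof of (2.2), where $r=0$.

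For the second term, take $r(x)=x_1$, standard normal noise, and a design uniform on the two points $0$ and $(1/(2m),0,\dots,0)$. All weights lie in $[1/(2n),2/n]$. Let $F$ be the fraction of observations at the second point. At $x=0$ we have $b\ge F/(4m)$ and $s\le\sqrt{2/n}$, so $b/s\ge Fy$ with $y=\sqrt n/(6m)$. By concavity of $\Phi$ on $[0,\infty)$,

$$\tfrac12-\mathbb P(r_n(0)\le r(0))\ge\mathbb E\Phi(Fy)-\tfrac12\ge\tfrac12\big(\Phi(y)-\tfrac12\big).$$

The point $x=0$ has mass $1/2$, which proves the claim. $\square$

For $d\ge2$ this bound stays away from zero for every choice of $m$. For $d=1$ it is at least of order $n^{-1/6}$.

## 3.2 Expression for the signed KeRF

Fix $\alpha>0$ and a linear space $\mathcal P$ of measurable functions that contains the constants and has finite dimension $q$.

**Assumptions (A2):** The following hold within a set of full $\mu$-measure, for positive constants $A,d,L$.

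- For $0<h\le t$, every $\rho$-ball of radius $t$ is covered by at most $A(t/h)^d$ sets of diameter at most $h$.
- $|r|\le L$, and for every $x$ there is $P_x\in\mathcal P$ with $|r(z)-P_x(z)|\le L\rho(x,z)^\alpha$ for all $z$.

On the cube and the sphere, these hold for every design and every $\alpha$-Hölder function, with $\mathcal P$ the polynomials of degree less than $\alpha$. On the line they hold with $d=1$ for every $G$ and every design, if $r$ is an $\alpha$-Hölder function of $G(x)$ and $\mathcal P$ consists of the corresponding polynomials in $G$.

**Number of splits.** Fix $\delta\in(0,1]$ and put $B_m=\sum_i\rho_i^\alpha K_m(x,X_i)$. Define

$$\hat m=\min\big\{m\in\{1,2,4,8,\dots\}:\ B_m\le\delta\sqrt{D_{2m}}\big\}.\tag{3.1}$$

The minimum exists because $B_m\to0$. Balancing a bias bound against an observed local count is a known device (Gaïffas, 2005; Kpotufe, 2011).

**Signs.** Write $K_i=K_m(x,X_i)$ and consider the linear program

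$$\widetilde S_m=\max\Big\{\sum_i\omega_iK_i:\ \omega\in[-1,1]^n,\ \sum_i\omega_iK_i\big(P(X_i)-P(x)\big)=0\ \ \forall P\in\mathcal P\Big\}.\tag{3.2}$$

Let $\omega$ be the lexicographically largest maximizer. It is a vertex of the feasible set, and there are at most $q-1$ independent equality constraints. Hence all but at most $q-1$ of the $\omega_i$ equal $\pm1$.

The *signed KeRF* takes $m=\hat m$ and uses

$$W_i=\omega_iK_i/\widetilde S_m\qquad\text{if }\widetilde S_m\ge\sqrt{D_{2m}}.$$

Otherwise it uses the ordinary KeRF weights. Its standard error and studentized error are

$$\hat v^2=\min_{P\in\mathcal P}\sum_iW_i^2\big(Y_i-P(X_i)\big)^2,\qquad\widehat T=\frac{r_n(x)-r(x)}{\hat v},$$

with $\widehat T=0$ if $\hat v=0$.

The procedure does not use $\mu$, $A$, $d$, $L$ or $\gamma$. For $\alpha\le1$ we take $\mathcal P$ to be the constants, and it is the ordinary KeRF with $\hat m$ splits.

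Choosing linear weights by optimization goes back at least to Sacks and Ylvisaker (1978); see also Armstrong and Kolesár (2018). The purpose of (3.2) is to remove the polynomial bias while leaving all but $q-1$ weights proportional to the kernel in absolute value.

## 3.3 Asymptotic behavior of the signed KeRF

Put

$$\ell_n=n^{-\alpha/(2\alpha+d)}\,\delta^{-d/(2\alpha+d)}.$$

**Theorem 3.2.** *Assume (A1) and (A2). For all $n\ge1$ and $\delta\in(0,1]$, the signed KeRF satisfies*

$$\Delta(\widehat T)\le C(\delta+\ell_n),\qquad\mathbb E\hat v+\mathbb E|r_n(X)-r(X)|\le C\ell_n.$$

*The constant depends only on $A,d,q,\alpha,L$ and $\gamma$.*

*Proof.* Linear programming duality applied to (3.2) gives

$$\widetilde S_m=\min\Big\{\sum_iK_i|P(X_i)|:\ P\in\mathcal P,\ P(x)=1\Big\}.\tag{3.3}$$

Thus $\widetilde D_m=1+\widetilde S_m$ is nonincreasing in $m$, and $\widetilde D_m\le D_m$. We shall control all the errors by $Q=Q_{\hat m}$, where

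$$Q_m=\sqrt{D_{2m}}\big/\widetilde D_{2m}\ \ge\ D_{2m}^{-1/2}.$$

**Step 1: three moment bounds.** We claim that for every integer $u\ge1$,

$$\mathbb E\frac1{\widetilde D_{4u}}\le\frac{Cu^d}n,\qquad\mathbb E\frac{D_u}{\widetilde D_{4u}}\le C,\qquad\mathbb E\frac{B_u}{\widetilde D_{4u}}\le\frac C{u^\alpha}.\tag{3.4}$$

Put $X_0=X$ and define, for $0\le i\le n$,

$$\frac1{w_i}=\min\Big\{\sum_{j=0}^nK_{4u}(X_i,X_j)|P(X_j)|:\ P\in\mathcal P,\ P(X_i)=1\Big\}.$$

By (3.3), $w_0=1/\widetilde D_{4u}$. Suppose that the points indexed by $I\subset\{0,\dots,n\}$ have diameter at most $1/(8u)$, so that $K_{4u}\ge1/2$ between any two of them. Then

$$\sum_{i\in I}w_i\le2q.\tag{3.5}$$

This is a total sensitivity bound of the kind used by Langberg and Schulman (2010). To prove it, give the restrictions of $\mathcal P$ to these points the norm $\|P\|=\sum_{j\in I}|P(X_j)|$. Auerbach's lemma provides a basis of at most $q$ unit vectors $P_k$ whose coordinate functionals have norm one. Hence $|P(X_i)|\le\|P\|\sum_k|P_k(X_i)|$ for $i\in I$. It follows that $w_i\le2\sum_k|P_k(X_i)|$, and summing over $I$ gives (3.5).

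The whole space is a ball of radius one. By (A2) and (3.5), $\sum_iw_i\le2qA(8u)^d$. Exchangeability gives the first bound in (3.4).

Now fix $j$ and $k\ge1$, and consider the indices $i$ with $(k-1)/u\le\rho(X_i,X_j)<k/u$. For these, $K_u(X_i,X_j)\le e^{1-k}$. Their points are covered by $A(8k)^d$ sets of diameter at most $1/(8u)$. For $p\in\{0,\alpha\}$, with $0^0=1$, we obtain

$$\sum_{i=0}^nw_i\,\rho(X_i,X_j)^pK_u(X_i,X_j)\le2qA\sum_{k\ge1}(8k)^d\Big(\frac ku\Big)^pe^{1-k}\le\frac C{u^p}.$$

Sum over $j$, take expectations and divide by $n+1$. By exchangeability, the left side becomes $\mathbb E[D_u/\widetilde D_{4u}]$ for $p=0$ and $\mathbb E[B_u/\widetilde D_{4u}]$ for $p=\alpha$. This proves (3.4).

**Step 2: the stopping rule.** Let $M=(n/\delta^2)^{1/(2\alpha+d)}\ge1$, so that

$$\sqrt{M^d/n}=1/(\delta M^\alpha)=\ell_n.\tag{3.6}$$

Monotonicity, Cauchy–Schwarz and (3.4) give

$$\mathbb EQ_m\le\Big(\mathbb E\frac{D_m}{\widetilde D_{4m}}\ \mathbb E\frac1{\widetilde D_{4m}}\Big)^{1/2}\le C\sqrt{\frac{m^d}n}.$$

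If $\hat m=m>M$, the test in (3.1) failed at $m/2$. Then $\delta\sqrt{D_{2m}}\le\delta\sqrt{D_m}<B_{m/2}$. Summing over powers of two, and using (3.4) with $u=m/2$ in the second sum,

$$\mathbb EQ\le\sum_{m\le M}\mathbb EQ_m+\sum_{m>M}\mathbb E\frac{B_{m/2}}{\delta\widetilde D_{2m}}
\le C\sum_{m\le M}\sqrt{\frac{m^d}n}+C\sum_{m>M}\frac1{\delta m^\alpha}\le C\ell_n.\tag{3.7}$$

**Step 3: the weights.** Write $m=\hat m$ and let $\mathcal G=\{Q\le1/(2\sqrt q)\}$. By Markov's inequality, $\mathbb P(\mathcal G^c)\le C\ell_n$.

On $\mathcal G$ we have $\widetilde D_m\ge\sqrt{D_{2m}}/Q\ge2$, and therefore

$$\widetilde S_m\ge\frac{\widetilde D_m}2\ge\frac{\sqrt{D_{2m}}}{2Q}\ge\sqrt{D_{2m}}.$$

So the signed weights are used. They satisfy $\sum_iW_iP(X_i)=P(x)$ for all $P\in\mathcal P$, and $s\le\sqrt{S_{2m}}/\widetilde S_m\le2Q$.

Also $D_{2m}\ge Q^{-2}\ge4q$ on $\mathcal G$. Since $\omega$ is a vertex,

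$$\sum_i\omega_i^2K_i^2\ge S_{2m}-(q-1)\ge D_{2m}/2.$$

With $a_i=W_i/s$, this and (3.1) give

$$\lambda:=\max_i|a_i|\le\sqrt2\,Q,\qquad\beta:=L\sum_i|a_i|\rho_i^\alpha\le\sqrt2\,L\delta.\tag{3.8}$$

**Step 4: studentization.** Condition on covariates and a query point for which $\mathcal G$ holds. Define vectors $\xi$ and $e$ by

$$\xi_i=a_i\epsilon_i,\qquad e_i=a_i\big(r(X_i)-P_x(X_i)\big).$$

Then $\|e\|_2\le\|e\|_1\le\beta$. Let $V=\|\xi\|_2$, and let $\Pi$ be the orthogonal projection onto $\{(a_iP(X_i))_i:P\in\mathcal P\}$. Since $P_x(x)=r(x)$,

$$\frac{r_n(x)-r(x)}s=\sum_i\xi_i+\sum_ie_i,\qquad\frac{\hat v}s=\|(I-\Pi)(\xi+e)\|_2.$$

We have $\mathbb EV^2\ge1$ and $\mathbb E|\epsilon_i^2-\sigma^2(X_i)|^{3/2}\le2\gamma$. The inequalities of Markov and von Bahr–Esseen give

$$\mathbb P(V<1/2)\le(4/3)^{3/2}\,4\gamma\sum_i|a_i|^3\le7\gamma\lambda.$$

The rank of $\Pi$ is at most $q$, so $\mathbb E\|\Pi\xi\|_2^2\le q\gamma^{2/3}\lambda^2$. Hence $\mathbb P(\|\Pi\xi\|_2^2>\lambda)\le q\gamma^{2/3}\lambda$.

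Outside these two events, $|\hat v/s-V|\le\|\Pi\xi\|_2^2/V+\beta\le2\lambda+\beta$. Put $\eta=4\lambda+2\beta$ and $R=\sum_i\xi_i/V$, and suppose first that $\eta\le1/2$. Outside the two events,

$$\widehat T=\frac{R+\theta_1}{1+\theta_2}\qquad\text{with }|\theta_1|,|\theta_2|\le\eta.$$

There the event $\{\widehat T\le t\}$ lies between the events $\{R\le t\pm\eta(1+|t|)\}$. The self-normalized Berry–Esseen inequality puts $R$ within $C\gamma\lambda$ of normal. The mean value theorem gives $\sup_t|\Phi(t\pm\eta(1+|t|))-\Phi(t)|\le C\eta$. By (3.8),

$$\sup_t\big|\mathbb P(\widehat T\le t\mid X,X_1,\dots,X_n)-\Phi(t)\big|\le C(\delta+Q).\tag{3.9}$$

After enlarging $C$, this is trivially true when $\eta>1/2$ or when $\mathcal G$ fails. Taking expectations and using (3.7) proves the first assertion.

**Step 5: size of the error.** Both kinds of weights have $s\le1$, so $\mathbb Es\le2\mathbb EQ+\mathbb P(\mathcal G^c)\le C\ell_n$. Taking $P=0$ in the definition of $\hat v$ gives $\mathbb E\hat v\le(L^2+\gamma^{2/3})^{1/2}\,\mathbb Es$.

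On $\mathcal G$ we have $|b|\le\beta s\le\sqrt2Ls$. Off $\mathcal G$, signed weights give $|b|\le LB_m/\widetilde S_m\le L$, and ordinary weights give $|b|\le2L$. Therefore

$$\mathbb E|r_n(X)-r(X)|\le\gamma^{1/3}\mathbb Es+\mathbb E|b|\le C\ell_n.\qquad\square$$

The interval $r_n(x)\pm1.96\,\hat v$ thus has average coverage error $O(\delta+\ell_n)$ and expected length $O(\ell_n)$, for every design. Two choices of $\delta$ are of particular interest.

- With $\delta=1/\log n$, the interval is asymptotically exact. Its length is within a logarithmic factor of the minimax estimation rate $n^{-\alpha/(2\alpha+d)}$ (Stone, 1982). Since (A2) is needed only on a set of full measure, the length adapts to lower-dimensional supports.
- With $\delta=n^{-\alpha/(2\alpha+2d)}$, we have $\ell_n=\delta$. For a bounded second derivative on $[0,1]$, the distance from normality is then $O(n^{-1/3})$.

The average over the query point can be removed if the design has enough mass everywhere.

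**Corollary 3.3.** *On the cube, let $\mathcal P$ be the polynomials of degree less than $\alpha$. Assume (A1), and assume (A2) on the whole cube. Suppose that $\mu$ has a measurable density with $0<f_0\le f\le f_1<\infty$. Then the bounds of Theorem 3.2 hold at every fixed $x\in[0,1]^d$, with $C$ depending also on $f_0$ and $f_1$.*

*Proof.* Only (3.4) used the randomness of $X$, so it suffices to prove (3.4) at $x$. By reflection, assume that every $x_j\le1/2$. Let $h=1/(8du)$. Then $x+h[0,1]^d$ lies in the cube, and $K_{4u}(x,\cdot)\ge1/2$ on it.

Choose $q$ points of $(0,1)^d$ whose values determine the elements of $\mathcal P$. By continuity, they have disjoint neighbourhoods $O_k\subset(0,1)^d$ such that $|P(0)|\le C\sum_k|P(y_k)|$ for all $P\in\mathcal P$ and all $y_k\in O_k$.

Let $N_k$ count the observations in $x+hO_k$. Form $\min_kN_k$ disjoint groups with one observation from each of these sets. As $\mathcal P$ is invariant under translation and dilation, (3.3) gives $\widetilde S_{4u}\ge c\min_kN_k$. Each $N_k$ is binomial with success probability at least $cu^{-d}$. Hence

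$$\mathbb E[1/\widetilde D_{4u}]\le C\sum_k\mathbb E[1/(1+N_k)]\le Cu^d/(n+1).$$

Deleting an observation cannot increase $\widetilde D_{4u}$. Deleting the $i$-th observation in the $i$-th term gives, for $p\in\{0,\alpha\}$,

$$\mathbb E\sum_{i=1}^n\frac{\rho_i^pK_u(x,X_i)}{\widetilde D_{4u}}\le n\cdot\frac{Cu^d}n\cdot f_1\int_{\mathbb R^d}\|y\|_1^pe^{-u\|y\|_1}dy\le\frac C{u^p}.$$

Together with $\widetilde D_{4u}\ge1$, this yields the other two bounds in (3.4). $\square$

In contrast to Cattaneo et al. (2025), the full smoothness of $r$ is used here without continuity of the density or the variance, and boundary points are included.

## 3.4 Optimality

The last theorem applies to any estimate $\hat r$, linear or not, with any estimated standard error $\hat v\ge0$. As before, $\widehat T=(\hat r-r(X))/\hat v$, with value zero when $\hat v=0$. The proof uses Assouad's hypercube of alternatives. The statement is an analogue, for normal approximation, of the bias–variance trade-offs of Low (1995).

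**Theorem 3.4.** *Suppose that $\mathcal X$ satisfies the covering condition in (A2). Suppose also that, for some $a_0\in(0,1]$ and every $J\ge1$, it contains $J$ points at mutual distance at least $a_0J^{-1/d}$. Take suprema over all laws satisfying (A1) and (A2). For every $C_0\ge1$ there is $c=c(C_0,a_0,L,\alpha,d)>0$ such that, for all $n$, all $\delta\in(0,1]$ and all $(\hat r,\hat v)$,*

$$\sup\mathbb E\hat v\le C_0\ell_n\quad\Longrightarrow\quad\sup\Delta(\widehat T)\ge c\,\delta.$$

*Proof.* Write $\Delta^*=\sup\Delta(\widehat T)$. We may assume that $\Delta^*\le1/100$. Put

$$\ell=C_0\ell_n,\qquad J=\lceil500^2n\ell^2\rceil,\qquad h=a_0J^{-1/d},\qquad\eta=\min(Lh^\alpha,\ell).$$

Let $\mu$ be uniform on $h$-separated points $z_1,\dots,z_J$, and let the noise be standard normal. For $\theta\in\{0,1\}^J$ put $r_\theta(z_j)=\eta\theta_j$. These laws satisfy (A1) and (A2), with each $P_x$ constant.

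Draw $\theta$ and $j$ independently and uniformly, and use the query point $z_j$. For $k=0,1$, let $\mathbb P_k$ be the law of $j$ and the data given $\theta_j=k$. Let $T_k=(\hat r-k\eta)/\hat v$, again with value zero when $\hat v=0$.

The conditioning event has probability $1/2$. So under $\mathbb P_k$ the variable $T_k$ is within $2\Delta^*$ of normal, and $\mathbb E_0\hat v\le2\ell$.

By convexity, the Kullback–Leibler divergence between $\mathbb P_0$ and $\mathbb P_1$ is at most $n\eta^2/(2J)$. Pinsker's inequality bounds their total variation distance by $\frac\eta2\sqrt{n/J}\le\eta/(1000\ell)$. Since $|\mathbb E_k\Phi(T_k)-1/2|\le2\Delta^*$,

$$\mathbb E_0[\Phi(T_0)-\Phi(T_1)]\le4\Delta^*+\frac\eta{1000\ell}.\tag{3.10}$$

The integrand on the left is nonnegative. The event $\{0<T_0\le1,\ \hat v\le20\ell\}$ has $\mathbb P_0$-probability at least $0.34-4\Delta^*-0.1\ge0.2$. On this event $T_1\le T_0-\eta/(20\ell)$, and $\Phi'\ge0.24$ on $[T_0-\eta/(20\ell),T_0]$. The left side of (3.10) is therefore at least $\eta/(500\ell)$, and

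$$\Delta^*\ge\frac\eta{4000\ell}.$$

By (3.6), $n\ell_n^2=M^d\ge1$, so $h\ge c/M$. Using (3.6) again gives $\eta/\ell\ge c\delta$. $\square$

The packing condition holds on cubes and spheres. It also holds on the line when $G$ has a continuous part, since the range of $G$ then has positive Lebesgue measure. On the cube and the sphere, the functions $r_\theta$ extend by disjoint smooth bumps to functions of Hölder norm $O(L)$, so the bound also holds for ordinary Hölder balls.

The condition $\delta\ge\ell_n$ is equivalent to $\delta\ge n^{-\alpha/(2\alpha+2d)}$. Throughout this range, Theorems 3.2 and 3.4 match up to constants.

# 4 Conclusion and Future work

Under (A1), the capacity at $m$ splits determines the worst variance of the KeRF, and the capacity at $2m$ splits determines its worst distance from normality. Under (A1) and (A2), a data-based number of splits and a choice of signs give a normal approximation around the true regression value for every design. The results cover splitting distributions without a density and directional data, so they address the three questions at the end of Ruhi (2018).

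The following problems remain open:

- finding how many trees a finite forest needs to retain these bounds;
- determining the optimal trade-off for $\delta<n^{-\alpha/(2\alpha+2d)}$, where our two bounds do not match;
- constructing simultaneous confidence bands for arbitrary designs.

# References

Armstrong, T. B., & Kolesár, M. (2018). Optimal inference in a class of regression models. *Econometrica*, *86*(2), 655–683.

Bentkus, V., Bloznelis, M., & Götze, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case. *Journal of Theoretical Probability*, *9*, 765–796.

Breiman, L. (2000). *Some infinity theory for predictor ensembles* (Tech. Rep. 579). Statistics Department, UC Berkeley.

Cattaneo, M. D., Klusowski, J. M., & Underwood, W. G. (2025). Inference with Mondrian random forests. *arXiv:2310.09702*.

Clemens-Sewall, M. V., & O'Reilly, E. (2026). Ensembles of random partition-based models under covariate shift. *arXiv:2611.05195*.

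Gaïffas, S. (2005). Convergence rates for pointwise curve estimation with a degenerate design. *Mathematical Methods of Statistics*, *14*(1), 1–27.

Genuer, R. (2012). Variance reduction in purely random forests. *Journal of Nonparametric Statistics*, *24*(3), 543–562.

Greblicki, W., Krzyżak, A., & Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate. *Annals of Statistics*, *12*(4), 1570–1575.

Györfi, L., Kohler, M., Krzyżak, A., & Walk, H. (2002). *A distribution-free theory of nonparametric regression*. Springer.

Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. In *Advances in Neural Information Processing Systems 24*.

Langberg, M., & Schulman, L. J. (2010). Universal ε-approximators for integrals. In *Proceedings of SODA* (pp. 598–607).

Leinster, T., & Meckes, M. W. (2016). Maximizing diversity in biology and beyond. *Entropy*, *18*(3), 88.

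Low, M. G. (1995). Bias-variance tradeoffs in functional estimation problems. *Annals of Statistics*, *23*(3), 824–835.

Mattila, P. (1995). *Geometry of sets and measures in Euclidean spaces*. Cambridge University Press.

Ruhi, R. (2018). *New kernels for density and regression estimation via randomized histograms* (Master's thesis). Concordia University.

Sacks, J., & Ylvisaker, D. (1978). Linear estimation for approximately linear models. *Annals of Statistics*, *6*(5), 1122–1137.

Schafgans, M., & Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces. *arXiv:2601.03750*.

Scornet, E. (2016). Random forests and kernel methods. *IEEE Transactions on Information Theory*, *62*(3), 1485–1500.

Shao, Q.-M. (2005). An explicit Berry–Esseen bound for Student's t-statistic via Stein's method. In *Stein's method and applications* (pp. 143–155). Singapore University Press.

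Shevtsova, I. G. (2010). An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, *82*(3), 862–864.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, *10*(4), 1040–1053.

von Bahr, B., & Esseen, C.-G. (1965). Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2. *Annals of Mathematical Statistics*, *36*(1), 299–303.
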